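# A Short Proof of a Corrected Limit Theorem for Variable Bandwidth Selection in Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Gijbels, Hu and Huang stated a normal limit for the relative error of a data-driven local bandwidth in local polynomial regression. We give a short, self-contained proof of a corrected version of their theorem. Read literally, the original statement is false: its centering can be wrong, and it fails for some continuous kernels. We keep its assumptions and add three. The kernel is absolutely continuous with suitable tails; the model is globally bounded in a weighted sense if the kernel has unbounded support; and the bandwidth is sought in a range where $h\to0$ and $nh\to\infty$. We then obtain the stated rate and variance for all the pilot bandwidths originally allowed, with an exact centering. The original formula follows in precisely the cases in which it is true under these conditions. The proof needs no second order matrix expansions and no earlier limit theorem for local polynomial estimators.

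*Key words and phrases*: Asymptotic normality, conditional mean squared error, local polynomial fitting, pilot estimator, variable bandwidth selector.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair satisfying $Y=m(X)+\sigma(X)\varepsilon$. Here $X$ has density $f$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. We work at a fixed point, taken to be $0$, and write $\beta_j=m^{(j)}(0)/j!$. The local fit of order $p$, with kernel $K$ and bandwidth $h$, is the polynomial $P$ of degree at most $p$ that minimizes

$$\sum_{i=1}^n\{Y_i-P(X_i)\}^2K(X_i/h).$$

Its coefficient of $x^\nu$ estimates $\beta_\nu$.

Plug-in rules, such as that of Ruppert, Sheather and Wand (1995), choose $h$ from an asymptotic formula. Fan and Gijbels (1995) proposed instead to minimize an estimate of the finite sample conditional mean squared error, built from a pilot fit of higher order. The main result of Fan, Gijbels, Hu and Huang (1996, Theorem 3), henceforth FGHH, is a normal limit for the error of this selector relative to the minimizer of the exact conditional mean squared error. We know of no other proof of that result. Our references are to the manuscript of June 2, 1994, which we have not compared with the journal version.

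FGHH expand the bias vector and the variance matrix to second order. They then study the pattern of zeros in inverse moment matrices, and import two theorems on the pilot fit, from Fan and Gijbels (1995) and Fan, Heckman and Wand (1995). We keep their plan of comparing each minimizer with an explicit bandwidth, but carry it out with three short arguments.

1. The criterion is unchanged by the reflection $x\mapsto-x$. This removes the terms of order $h$ without computing them.
2. Markov's inequality, applied to one weighted integral, locates the minimizer.
3. When the pilot fit is centered at its population version, its score is a sum of independent variables of mean exactly zero. This handles both pilot estimators at once.

The theorem of FGHH cannot be proved exactly as stated, as Section 3 shows. We add a regularity condition on the kernel, a global bound that is needed only for kernels of unbounded support, and an explicit search range. We also correct the centering. The orders of the fits, the smoothness of the model, the range of pilot bandwidths, the rate and the limiting variance are theirs.

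The ingredients have precedents. Differentiating a criterion in the bandwidth is the method of Hall and Marron (1987) and Härdle, Hall and Marron (1988). Weighing quadratic growth against the increments of a random perturbation is standard in M-estimation; see Kim and Pollard (1990, Lemma 4.1) and van der Vaart and Wellner (1996, Theorem 3.2.5). Our integral replaces their sum over shells. Centering least squares at the best approximation in the population is as in White (1980).

Section 2 describes the selector and states the results. Section 3 explains why the changes are made. The proofs are in Section 4.

## 2 The selector and the main results

Fix integers $0\le\nu<p<r$ with $p-\nu$ odd, and put

$$k=2(p+1-\nu),\qquad l=2\nu+1,\qquad q=k+l=2p+3.$$

Let $\mu_j=\int u^jK$ and $\mu_j^*=\int u^jK^2$. Define $S_p=(\mu_{i+j})_{0\le i,j\le p}$, $S_p^*=(\mu^*_{i+j})_{0\le i,j\le p}$ and $c_p=(\mu_{p+1},\dots,\mu_{2p+1})^T$, and similarly with $r$ in place of $p$. Coordinates are numbered from $0$, and $e_j$ is the $j$th unit vector. We write $m_j$ for the Taylor polynomial of $m$ of degree $j$ at $0$.

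The pilot fit has order $r$ and bandwidth $h_*$, with design matrix $\mathbf X_*$ and weight matrix $\mathbf W_*$. Let $\hat\beta$ be its coefficient of $x^{p+1}$. Let $\hat\sigma^2$ be its weighted residual sum of squares divided by

$$\operatorname{tr}\mathbf W_*-\operatorname{tr}\{(\mathbf X_*^T\mathbf W_*\mathbf X_*)^{-1}\mathbf X_*^T\mathbf W_*^2\mathbf X_*\}.$$

The exact and estimated criteria have a common form. With $U=(1,u,\dots,u^p)^T$, write

$$\langle L,w\rangle=\frac1{nh}\sum_{i=1}^nL(X_i/h)\,w(X_i),$$

$$S=\langle KUU^T,1\rangle,\qquad c=\langle u^{p+1}KU,w\rangle,\qquad S^*=\langle K^2UU^T,v\rangle,$$

and set

$$M(h)=b^2h^k\,(e_\nu^TS^{-1}c)^2+\frac{\varsigma^2}{nh^l}\,e_\nu^TS^{-1}S^*S^{-1}e_\nu. \tag{2.1}$$

By the least squares formula, $M$ is the exact conditional mean squared error of the estimator of $\beta_\nu$ when

$$b=\beta_{p+1},\qquad \varsigma^2=\sigma^2(0),\qquad w(x)=\frac{m(x)-m_p(x)}{\beta_{p+1}x^{p+1}},\qquad v(x)=\frac{\sigma^2(x)}{\sigma^2(0)}.$$

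It is the estimated criterion of FGHH when $b=\hat\beta$, $\varsigma^2=\hat\sigma^2$ and $w=v=1$. Denote by $h_{opt}$ and $\hat h$ any measurable minimizers of the respective criteria.

Put $B=e_\nu^TS_p^{-1}c_p$ and $V=e_\nu^TS_p^{-1}S_p^*S_p^{-1}e_\nu/f(0)>0$. We have $B\ne0$. Indeed, $u^{p+1}-U^TS_p^{-1}c_p$ is the monic orthogonal polynomial of degree $p+1$ for the symmetric weight $K$. Its zeros are real, simple and symmetric (Szegő, 1939, Theorem 3.3.1), so every coefficient whose degree has the parity of $p+1$ is nonzero. Define

$$F_1=\Big(\frac{e_\nu^TS^{-1}c}{B}\Big)^2,\qquad F_2=\frac{e_\nu^TS^{-1}S^*S^{-1}e_\nu}{V},\qquad H=\Big(\frac{l\,\varsigma^2V}{k\,b^2B^2n}\Big)^{1/q}.$$

Then, up to a positive factor free of $h$,

$$M(h)\propto l\,e^{kz}F_1(h)+k\,e^{-lz}F_2(h),\qquad z=\log(h/H). \tag{2.2}$$

For the exact criterion, $H$ is the usual asymptotically optimal bandwidth, which we call $h_o$.

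**Assumptions.** The first seven are those of FGHH.

(i) $K$ is a bounded continuous density with a finite moment of order $2p+5$.

(ii) $f(0)>0$, and $f''$ is bounded near $0$.

(iii) $m^{(p+3)}$ is continuous near $0$.

(iv) $(\sigma^2)''$ is bounded near $0$.

(v) $\beta_{p+1}\neq0$, and $K$ is symmetric.

(vi) $E\varepsilon^4<\infty$.

(vii) $n^{-1/q}\ll h_*\ll n^{-(2p-1)/q^2}$.

As their statement requires, $\sigma(0)>0$ and $\beta_{r+1}$ exists. We add the following.

(viii) $K$ is absolutely continuous, and $(1+|u|)^{2r+1}\{K(u)+|uK'(u)|\}$ is bounded and integrable.

(ix) Either $K$ has compact support, or $(1+m^4+\sigma^4)f$ is bounded.

(x) Both criteria are minimized over an interval $\mathcal H_n=[a_n,b_n]\supset[h_o/2,2h_o]$, where $na_n\to\infty$ and $b_n\to0$.

Every Lipschitz kernel of compact support, including the Epanechnikov kernel used by FGHH, satisfies (viii) and (ix). The Gaussian kernel satisfies (viii). Assumptions (i)–(x) are in force in the three lemmas below.

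Put $s_n=(nh_*^q)^{-1/2}$. Assumption (vii) says exactly that

$$s_n\to0\qquad\text{and}\qquad n^{-2/q}/s_n\to0. \tag{2.3}$$

The first lemma controls $F_1$ and $F_2$ together with their derivatives. We write $D=h\,d/dh$.

**Lemma 1.** *For either criterion, $\sup_{\mathcal H_n}|F_j-1|\to0$ in probability, $j=1,2$. There is a random function $\xi\ge0$ with*

$$E\xi(h)\le C\{h^2+(nh)^{-1/2}\},\qquad h\in\mathcal H_n,$$

*such that, with probability tending to one, each $F_j$ is absolutely continuous on $\mathcal H_n$ and $|F_j-1|+|DF_j|\le\xi$ almost everywhere there.*

The second lemma turns this into a statement about minimizers.

**Lemma 2.** *Let $\tilde h$ minimize either criterion. Suppose that $\log(H/\bar H)=O_P(s_n)$ for a nonrandom sequence $\bar H$ with $\bar H/h_o\to1$. Then $\log(\tilde h/H)=o_P(s_n)$.*

We next introduce the population version of the pilot fit. Let $\bar P$ minimize $E[\{Y-P(X)\}^2K(X/h_*)]$ over polynomials of degree at most $r$. Let $\bar\beta$ be its coefficient of $x^{p+1}$, and let $\bar\sigma^2$ be the minimum value divided by $EK(X/h_*)$. As in FGHH, put

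$$\alpha=e_{p+1}^TS_r^{-1}c_r,\qquad \gamma=e_{p+1}^TS_r^{-1}S_r^*S_r^{-1}e_{p+1}.$$

**Lemma 3.** *We have $\bar\beta=\beta_{p+1}+\{\alpha\beta_{r+1}+o(1)\}h_*^{r-p}$ and $\bar\sigma^2\to\sigma^2(0)$. Moreover,*

$$\frac{\hat\beta-\bar\beta}{s_n}\xrightarrow{D}N\Big(0,\frac{\gamma\sigma^2(0)}{f(0)}\Big),\qquad \hat\sigma^2-\bar\sigma^2=o_P(s_n).$$

**Theorem 1.** *Let $p-\nu$ be odd and let Assumptions (i)–(x) hold. Define the nonrandom quantities*

$$\rho_n=\Big(\frac{\bar\sigma^2\,\beta_{p+1}^2}{\sigma^2(0)\,\bar\beta^2}\Big)^{1/q},\qquad \tau^2=\frac{4\gamma\sigma^2(0)}{q^2\beta_{p+1}^2f(0)}.$$

*Then $\rho_n\to1$ and*

$$\sqrt{nh_*^{2p+3}}\,\Big(\frac{\hat h}{h_{opt}}-\rho_n\Big)\xrightarrow{D}N(0,\tau^2). \tag{2.4}$$

The formula stated by FGHH is

$$\sqrt{nh_*^{2p+3}}\,\Big(\frac{\hat h-h_{opt}}{h_{opt}}+d_n\Big)\xrightarrow{D}N(0,\tau^2),\qquad d_n=\frac{2\alpha\beta_{r+1}}{q\beta_{p+1}}h_*^{r-p}. \tag{2.5}$$

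To compare the two, let $\kappa$ be the value at $0$ of $\mu_2\{\tfrac12(\sigma^2)''+(\sigma^2)'f'/f\}/\sigma^2$.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) Formula (2.5) holds if and only if $\rho_n-1+d_n=o(s_n)$.*

*(b) It holds if $nh_*^{2r+3}=O(1)$ and either $\sigma$ is constant near $0$ or $nh_*^{2p+7}\to0$.*

*(c) If $r=p+2$ and $nh_*^{2p+7}=O(1)$, it holds with $d_n$ replaced by $d_n-\kappa h_*^2/q$.*

**Remark 1.** Part (c) covers the choice $r=p+2$, $h_*\asymp n^{-1/(2r+3)}$ singled out by FGHH. The extra term is the familiar bias of order $h_*^2$ of a local variance estimator; see Ruppert, Wand, Holst and Hössjer (1997). FGHH take this bias to be $O(h_*^{2r+2})$, which (iv) does not ensure.

**Remark 2.** The proof of Lemma 2 works for every sequence $s_n$ satisfying (2.3). Hence $h_{opt}/h_o-1=O_P(n^{-2/q})$ under our assumptions, which is the rate in Theorem 2 of FGHH.

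## 3 The role of the assumptions

Throughout this section $p=1$, $\nu=0$, $r=3$ and $\varepsilon$ is standard normal, so that (vii) reads $n^{-1/5}\ll h_*\ll n^{-1/25}$. The three examples use the Epanechnikov kernel, for which $\mu_2=1/5$, $\mu_4=3/35$ and $\alpha=2/3$. In them $X$ is uniform on $[-1,1]$. The first two satisfy all of (i)–(x) and show that the centering in (2.5) must be changed.

**Example 1.** Take $m(x)=x^2$, $\sigma^2(x)=1+x^2$ and $h_*=n^{-1/9}$. Then $d_n=0$, $s_n=h_*^2$ and $\rho_n=(1+h_*^2/5)^{1/5}$. By Theorem 1, the left side of (2.5) converges to $N(1/25,\tau^2)$.

**Example 2.** Take $m(x)=x^2+x^4$, $\sigma=1$ and $h_*=n^{-1/20}$. Then $\bar\beta=1+\alpha h_*^2$ and $\bar\sigma^2=1+O(h_*^8)$, so $\rho_n-1+d_n\sim\frac7{25}\alpha^2h_*^4$. Since $h_*^4/s_n=n^{7/40}$, the left side of (2.5) tends to infinity in probability.

The next example shows why a search range has to be specified. The phenomenon is that of the zero-bias bandwidths of Sain and Scott (2002).

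**Example 3.** Take $m(x)=x^2-7x^4$ and $\sigma=1$. For fixed $h\le1$ the conditional bias is $\mu_2h^2-7\mu_4h^4+O_P(n^{-1/2})$, and the leading part vanishes at $h=3^{-1/2}$. The conditional mean squared error is $O_P(n^{-1})$ at that bandwidth. By Lemma 1 it is at least of order $n^{-4/5}$ throughout $\mathcal H_n$. So the unrestricted minimizer is not of order $n^{-1/5}$.

Assumption (ix) is there because a kernel of unbounded support uses distant observations, about which (ii)–(iv) say nothing. Without some such condition, the expectations of the kernel sums need not exist.

Finally, continuity of the kernel is not enough. Lemma 1 of FGHH passes from a relative error $\delta$ in the values of a criterion to a relative error $O(\delta)$ in its minimizer. Values alone give only $O(\delta^{1/2})$, and the gap cannot be closed under (i).

**Proposition 1.** *Let $X$ be uniform on $[-\frac12,\frac12]$, and take $m(x)=x^2$, $\sigma=1$, $h_*=n^{-1/15}$ and $\mathcal H_n=[n^{-1/2},n^{-1/10}]$. There is a continuous symmetric density $K$, vanishing outside $[-1,1]$, such that*

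$$\sin\{n^{1/3}\log(\hat h/h_{opt})\}\to0$$

*in probability along a subsequence.*

Here $s_n=n^{-1/3}$, $\rho_n=1$ and $d_n=0$, so both (2.4) and (2.5) fail, although every assumption except (viii) holds. We do not claim that (viii)–(x) are the weakest possible additions.

## 4 Proofs

The letter $C$ denotes constants that do not depend on $n$ or $h$. Bounds stated for all $x$ follow from Taylor's theorem near $0$ and from (ix) away from $0$. If $K$ has compact support, they are needed only near $0$.

**Proof of Lemma 1.** Collect the entries of $S$, $c$ and $S^*$ in a vector $A(h)$. Each entry is a sum $\langle L,w\rangle$, where $L=u^jK$ or $u^jK^2$ with $j\le2p+1$, and $w$ now stands for any of the weights in (2.1). Each weight satisfies, for some constant $w_1$ and all $x$,

$$|w(x)f(x)-f(0)-w_1x|\le Cx^2,\qquad w^2(x)f(x)\le C.$$

By (viii), $(1+u^2)L$ is bounded and integrable. Substituting $x=hu$ gives

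$$E\langle L,w\rangle=f(0)\int L+w_1h\int uL+O(h^2),\qquad \operatorname{Var}\langle L,w\rangle\le\frac C{nh}. \tag{4.1}$$

The sums are absolutely continuous in $h$, with $D\langle L,w\rangle=\langle-(uL)',w\rangle$. The function $(uL)'$ has the parity of $L$, has integral zero, and by (viii) also obeys (4.1).

Split $A=(A_+,A_-)$ according as $L$ is even or odd. Let $a=(a_+,0)$ be the vector of the numbers $f(0)\int L$. Then (4.1) gives, in $L^2$ norm,

$$\|A_+-a_+\|+\|DA_+\|\le C\{h^2+(nh)^{-1/2}\},\qquad \|A_-\|+\|DA_-\|\le C\{h+(nh)^{-1/2}\}. \tag{4.2}$$

Consequently

$$E\sup_{\mathcal H_n}|A-a|\le E|A(b_n)-a|+\int_{a_n}^{b_n}E|DA|\,\frac{dh}h\le C\{b_n+(na_n)^{-1/2}\}\to0. \tag{4.3}$$

Each $F_j$ is a fixed rational function of $A$. It is smooth on a small closed ball around $a$ and equals $1$ at $a$. This proves the first assertion.

Changing $A_-$ to $-A_-$ replaces $(S,c,S^*)$ by $(JSJ,\pm Jc,JS^*J)$, where $J=\operatorname{diag}(1,-1,1,\dots)$. This leaves $F_j$ unchanged. So $F_j$ is even in $A_-$, and its gradient in $A_-$ is $O(|A_-|)$ on the ball. While $A$ stays in the ball, the chain rule therefore gives

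$$|F_j-1|+|DF_j|\le C\big(|A_+-a_+|+|DA_+|+|A_-|^2+|DA_-|^2\big).$$

Take the right side as $\xi$ and apply (4.2). □

**Proof of Lemma 2.** We work on events whose probability tends to one. Let $\phi(z)=le^{kz}+ke^{-lz}$. Since $\phi'(0)=0$ and $\phi''\ge2$, we have $\phi(z)\ge\phi(0)+z^2$. Put $\tilde z=\log(\tilde h/H)$ and $\zeta=\max_j\sup_{\mathcal H_n}|F_j-1|$. By (2.2), the inequality $M(\tilde h)\le M(H)$ implies

$$(1-\zeta)\{\phi(0)+\tilde z^2\}\le(1+\zeta)\phi(0). \tag{4.4}$$

Hence $\tilde z=o_P(1)$, and the interval $I$ between $H$ and $\tilde h$ lies in $[h_o/2,2h_o]$.

Write the right side of (2.2) as $\phi(z)+R(h)$. By Lemma 1, $|DR|\le C\xi$ on $I$. The same inequality $M(\tilde h)\le M(H)$ now gives

$$\tilde z^2\le R(H)-R(\tilde h)\le C\int_I\xi(h)\,\frac{dh}h. \tag{4.5}$$

To deal with the randomness of $I$, consider

$$Q=\int_{h_o/2}^{2h_o}\frac{\xi(h)}{s_n^2+\log^2(h/\bar H)}\,\frac{dh}h.$$

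On this range $E\xi\le Cn^{-2/q}$, because $h\asymp n^{-1/q}$ and $p\ge1$. Since $\int(s_n^2+t^2)^{-1}dt=\pi/s_n$, we get $EQ\le Cn^{-2/q}/s_n$. Thus $Q=o_P(1)$ by (2.3).

On $I$ we have $\log^2(h/\bar H)\le2\log^2(H/\bar H)+2\tilde z^2$. So (4.5) yields

$$\tilde z^2\le CQ\{O_P(s_n^2)+2\tilde z^2\},$$

and therefore $\tilde z=o_P(s_n)$. □

**Proof of Lemma 3.** Write $g=h_*$, and now let $U=(1,u,\dots,u^r)^T$. The normal equations for $\bar P$ give

$$(\bar P-m_r)(gu)=U^T\Big\{\int KUU^Tf(gu)\,du\Big\}^{-1}\int KU\,\{(m-m_r)f\}(gu)\,du.$$

The function $(m-m_r)(x)f(x)/x^{r+1}$ is bounded and tends to $\beta_{r+1}f(0)$ at $0$. By dominated convergence, the right side is $g^{r+1}U^T\{\beta_{r+1}S_r^{-1}c_r+o(1)\}$. The coefficient of $u^{p+1}$ gives the expansion of $\bar\beta$. It also follows that

$$|\bar P(gu)|\le C(1+|u|)^r,\qquad \bar P(gu)\to m(0). \tag{4.6}$$

Let $K_i$ and $U_i$ be the values of $K$ and $U$ at $X_i/g$. Put $R_i=Y_i-\bar P(X_i)$ and

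$$T=\frac1{\sqrt{ng}}\sum_iK_iU_iR_i,\qquad \hat S=\frac1{ng}\sum_iK_iU_iU_i^T,\qquad \hat S^*=\frac1{ng}\sum_iK_i^2U_iU_i^T.$$

Least squares applied to the $R_i$ gives the identities

$$\frac{\hat\beta-\bar\beta}{s_n}=e_{p+1}^T\hat S^{-1}T,\qquad \hat\sigma^2=\frac{\sum K_iR_i^2-T^T\hat S^{-1}T}{\sum K_i-\operatorname{tr}(\hat S^{-1}\hat S^*)}. \tag{4.7}$$

By Chebyshev's inequality, $\hat S\to f(0)S_r$ and $\hat S^*\to f(0)S_r^*$ in probability. The summands of $T$ have mean zero by the normal equations.

We have $E(R_1^2\mid X_1)=\{\sigma^2+(m-\bar P)^2\}(X_1)$. Hence (4.6) and dominated convergence give $\bar\sigma^2\to\sigma^2(0)$ and $\operatorname{Var}T\to\sigma^2(0)f(0)S_r^*$. From (4.6), (vi), (viii) and (ix), both $E|K_1U_1R_1|^4$ and $E(K_1^2R_1^4)$ are $O(g)$. Since $ng\to\infty$, Lyapunov's theorem shows that $T\xrightarrow{D}N(0,\sigma^2(0)f(0)S_r^*)$. The first identity in (4.7) now gives the limit law of $\hat\beta$.

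Finally, $\sum K_i(R_i^2-\bar\sigma^2)$ has mean zero and variance $O(ng)$, while $\sum K_i/(ng)\to f(0)$ in probability. The two subtracted terms in (4.7) are $O_P(1)$. Hence $\hat\sigma^2-\bar\sigma^2=O_P\{(ng)^{-1/2}\}=o_P(s_n)$. □

**Proof of Theorem 1.** Lemma 3 gives $\rho_n\to1$. It also shows that, for the estimated criterion,

$$\frac H{\rho_nh_o}=\Big(\frac{\hat\sigma^2\bar\beta^2}{\bar\sigma^2\hat\beta^2}\Big)^{1/q}=1-\frac{2(\hat\beta-\bar\beta)}{q\bar\beta}+o_P(s_n).$$

Apply Lemma 2 to the estimated criterion with $\bar H=\rho_nh_o$, and to the exact criterion with $\bar H=H=h_o$. Dividing the two results,

$$\frac{\hat h}{h_{opt}}=\rho_n\Big\{1-\frac{2(\hat\beta-\bar\beta)}{q\bar\beta}+o_P(s_n)\Big\}.$$

The limit law in Lemma 3 gives (2.4). □

This completes the proof of the main result. The remaining proofs concern the comparison with the original statement.

**Proof of Corollary 1.** The left sides of (2.4) and (2.5) differ by the nonrandom quantity $(\rho_n-1+d_n)/s_n$. This proves (a).

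With $g=h_*$, we have

$$\{\bar\sigma^2-\sigma^2(0)\}\int K(u)f(gu)\,du=\int K(u)\big[\{\sigma^2-\sigma^2(0)\}f+(m-\bar P)^2f\big](gu)\,du.$$

Replacing $\bar P$ by $m_{r-1}$ can only increase the contribution of the second term, which is therefore $O(g^{2r})$. By Taylor's theorem, symmetry and dominated convergence, the first term contributes $\{\kappa+o(1)\}\sigma^2(0)f(0)g^2$. Together with the expansion of $\bar\beta$, this gives

$$\rho_n-1+d_n=\frac{\kappa+o(1)}q\,g^2+o(g^{r-p}).$$

If $\sigma$ is constant near $0$, then $|\sigma^2(x)-\sigma^2(0)|f(x)\le Cx^{2r}$, and the right side reduces to $o(g^{r-p})$. Since $g^{r-p}/s_n=(ng^{2r+3})^{1/2}$ and $g^2/s_n=(ng^{2p+7})^{1/2}$, parts (b) and (c) follow. □

**Proof of Proposition 1.** Multiplying $K$ by a positive constant changes neither criterion. We may therefore work in the complete metric space $\mathcal K$ of continuous, even, nonnegative functions vanishing outside $[-1,1]$, with the uniform norm.

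Let $E_{n,j}(K)$ be the event that both criteria are defined throughout $\mathcal H_n$ and that $|\sin\{n^{1/3}\log(\hat h/h_{opt})\}|<1/j$ for every choice of minimizers. For a fixed sample this is an open condition on $K$, since the criteria are jointly continuous in $(K,h)$ and $\mathcal H_n$ is compact. By Fatou's lemma, the set

$$G_j=\{K:\ P(E_{n,j}(K))>1-1/j\ \text{ for some } n\ge j\}$$

is open. By Baire's theorem it suffices to show that every $G_j$ is dense.

The functions in $\mathcal K$ that are infinitely differentiable on the line and positive on $(-1,1)$ are dense. Fix one, $K_0$, normalized to be a density, and let $\mu_2$, $\mu_0^*$ and $h_o$ refer to it. The function

$$\chi(u)=2u^2/\mu_2-10+8K_0(u)/\mu_0^*$$

has $\chi'(1)\ne0$. So we can choose a smooth even $\psi$, with compact support in $\{0<|u|<1\}$, such that $\psi\chi\not\equiv0$. Put

$$K_n(u)=K_0(u)+\epsilon\,\psi(u)\cos(\lambda\log|u|),\qquad \epsilon=n^{-1/9},\quad\lambda=n^{1/3}.$$

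Then $K_n\to K_0$ in $\mathcal K$. We show that $P(E_{n,j}(K_n))\to1$ for each $j$.

Use the kernel $K_n$ in all the definitions. In this model $w=v=1$ for both criteria, so they share the vector $A$. Since the design is uniform, $EA$ does not depend on $h\le1/2$, and $F_1=F_2=1$ at $EA$. Expanding the cosine, with $t=\log h$, gives

$$A-EA=\sum_{d=-2}^2\epsilon^{|d|}e^{-\mathrm id\lambda t}Z_d(h).$$

Here $Z_d$ is the centered version of $\langle L_d,e^{\mathrm id\lambda\log|x|}\rangle$, and $Z_{-d}=\overline{Z_d}$. The vectors $L_d$ are smooth and supported in $[-1,1]$, with derivatives bounded uniformly in $n$. Thus $Z_d$, $DZ_d$ and $D^2Z_d$ have $L^2$ norms $O\{(nh)^{-1/2}\}$. Put $\eta=n^{-2/5}$. Integrating as in (4.3), we find that $Z_d=o_P(1)$ uniformly on $\mathcal H_n$, and that $Z_d$ and $DZ_d$ are $O_P(\eta)$ uniformly on $[h_o/2,2h_o]$.

The proof of Lemma 3 uses no derivative of the kernel and applies to the sequence $K_n$. So $H/h_o\to1$ in probability for both criteria. Let $\tilde h$ be any minimizer of either one. Applying (4.4) first on $\mathcal H_n$ and then on $[h_o/2,2h_o]$ gives $\tilde z=O_P(\eta^{1/2})$. Since $\epsilon\to0$ and $\epsilon\lambda\to\infty$, it follows that

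$$DA(\tilde h)=2\epsilon\lambda\big[\operatorname{Im}\{\tilde h^{-\mathrm i\lambda}Z_1(h_o)\}+o_P(\eta)\big].$$

The derivative of (2.2) vanishes at $\tilde h$, so $e^{4\tilde z}DF_1+4e^{-\tilde z}DF_2=O_P(\eta^{1/2})$ there. As $\eta^{1/2}=o(\epsilon\lambda\eta)$, we obtain

$$\operatorname{Im}(\tilde h^{-\mathrm i\lambda}W)=o_P(\eta),\qquad W=\nabla(F_1+4F_2)\cdot Z_1(h_o), \tag{4.8}$$

where the gradient is that for $K_0$, taken at $a$. This holds simultaneously for all minimizers.

The gradient has no component along $A_-$. When $A_-=0$, the functions $F_1$ and $F_2$ are proportional to $\langle u^2K,1\rangle^2/\langle K,1\rangle^2$ and $\langle K^2,1\rangle/\langle K,1\rangle^2$. Differentiating these shows that $W$ is the centered version of $\langle\frac12\psi\chi,e^{\mathrm i\lambda\log|x|}\rangle$ at $h=h_o$. Hence $nh_oE|W|^2\to\frac14\int\psi^2\chi^2>0$. By Lyapunov's theorem, every subsequential limit of $W/\eta$ is a centered Gaussian vector in the plane that is not identically zero. Therefore $\eta/|W|=O_P(1)$.

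Now (4.8) gives $\sin(\lambda\log\tilde h-\arg W)\to0$ in probability, both for $\tilde h=\hat h$ and for $\tilde h=h_{opt}$. Subtracting the two angles yields $\sin\{\lambda\log(\hat h/h_{opt})\}\to0$ in probability, as required. □
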